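# Ultrametrics Are Enough: Clustering with Outliers under Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Center-based clustering is easy in an ultrametric, but data is rarely ultrametric. We show how to fit ultrametrics that lose only a constant factor. From any finite metric we compute polynomially many dominating ultrametrics. For every number of centers, every number of outliers and every monotone symmetric norm, one of them preserves the optimal cost up to an absolute constant. A single ultrametric suffices if the number of centers may grow by a factor $1+\varepsilon$, and without extra centers no single one does. We use the reduction to give a randomized polynomial-time constant-factor approximation for minimum-norm $k$-clustering with outliers in general metrics. It respects both the center budget and the outlier budget exactly.

## 1 Introduction

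Draganov et al. [1] showed that, in an ultrametric, the optimal $k$-median, $k$-means and $k$-center solutions for all $k$ can be found by sorting. Their SHiP framework therefore fits an ultrametric to the data once and then reads many clusterings from it. The guarantee holds inside the ultrametric. In their experiments, the quality on the actual data depends heavily on which ultrametric was fitted, and standard tree embeddings do badly. They name the search for better ultrametrics as the main direction for future work.

Preserving distances cannot give a constant-factor answer. A single dominating ultrametric may have to stretch some distance by $\Omega(n)$, and a random one may have expected stretch $\Omega(\log n)$ [2, 3]. Clustering asks for less, however. Its objectives depend on how many points lie at each distance from the centers, and not on which points these are. A tree may therefore ruin a good clustering, provided that it contains another one with a similar distribution of distances.

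**Our results.** We construct trees with this property. They work for all monotone symmetric norms, a class that includes $k$-median, $k$-means, $k$-center and ordered $k$-median, and they allow any number of points to be discarded as outliers.

1. *Clustering reduces to ultrametrics* (Theorem 4.1). Without knowing $k$, the outlier budget or the norm, we compute $O(n^5)$ dominating ultrametrics. For each choice of the three, one of the ultrametrics preserves the optimum up to an absolute constant.
2. *One ultrametric nearly suffices* (Theorem 4.2). A single tree serves all choices at once. It loses $O(\varepsilon^{-3})$ with $\lceil(1+\varepsilon)k\rceil$ centers. Another tree loses $O(\log^2 n)$ with $k+1$ centers. With exactly $k$ centers, a single tree must sometimes lose $\Omega(\log n/\log\log n)$.
3. *Minimum-norm clustering with outliers has a constant-factor approximation* (Theorem 5.1). To our knowledge, this was known in polynomial time only without outliers, or for particular kinds of norms.

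## 2 Related Work

**Ultrametrics.** The random embeddings of Bartal [2] and of Fakcharoenphol, Rao and Talwar [3] bound expected distances. This gives an $O(\log n)$ reduction for $k$-median, but it does not control nonlinear objectives. Abraham, Bartal and Neiman [4] construct one ultrametric with constant average distortion. Their average is over all pairs, whereas a clustering uses only $n$ point-center pairs. We avoid these limits by letting both the centers and the inliers change when we pass to the tree.

**Hierarchical Clustering.** For a fixed objective such as $k$-median without outliers, constant-factor incremental and hierarchical solutions exist in every metric [5, 6]. Cohen-Addad et al. [7] compute hierarchical $k$-median solutions through a random tree, and [1] extends their tree algorithm to all ultrametrics and all powers of the distance. Theorem 4.2 gives that algorithm an input on which all of its hierarchies carry a guarantee in the original metric.

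**Center-Based Clustering.** Charikar, Khuller, Mount and Narasimhan [8] gave a greedy 3-approximation for $k$-center with outliers. Chen [9] obtained the first constant factor for $k$-median with outliers. Krishnaswamy, Li and Sandeep [10] did so for $k$-means, using iterative rounding; see also [11]. A combinatorial $(9+\varepsilon)$-approximation for $k$-means with outliers appeared recently [12].

Two results are closest to Theorem 5.1. Chakrabarty and Swamy [13] give a constant factor for every monotone symmetric norm without outliers; see [14] for a recent bicriteria algorithm. Deng and Zhang [15] allow outliers for ordered norms, which are linear in the sorted distances. A general norm imposes about $\log n$ simultaneous constraints on these distances, and the choice of inliers affects all of them.

We use two earlier tools directly. Each level of our trees ends with the greedy procedure of [8], and Lemma A.1 adapts its charging argument. We call the algorithm of [13] on subproblems that have no outliers.

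## 3 Relaxed Metrics and Cost Vectors

As in [1], a point may have positive distance to itself.

**Definition 3.1.** A *relaxed metric* on a set $X$ of $n\ge2$ points is a symmetric function $d:X\times X\to\mathbb R_{\ge0}$ that satisfies the triangle inequality, with $d(x,x)\le d(x,y)$ and $d(x,y)>0$ for all $x\ne y$. It is a *relaxed ultrametric* if $d(x,z)\le\max(d(x,y),d(y,z))$ for all $x,y,z$. We say that $u$ *dominates* $d$ if $u\ge d$ on all pairs.

**Definition 3.2.** For a nonempty set of centers $S\subseteq X$ and $m\in[n]$, the *cost vector* $v_m(d,S)$ consists of the $m$ smallest values among $d(x,S)=\min_{c\in S}d(x,c)$, $x\in X$. Given $k$, $m$ and a monotone symmetric norm $f$ on $\mathbb R^m$, *minimum-norm $k$-clustering with outliers* asks to minimize $f(v_m(d,S))$ subject to $|S|\le k$.

The $m$ points counted are the *inliers*. The norms $\ell_1$, $\ell_2$ and $\ell_\infty$ give $k$-median, the square root of $k$-means, and $k$-center.

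Relaxed metrics also cover the version in which centers come from a separate facility set $\mathcal F$. Put $\kappa(x)=d(x,\mathcal F)$ and use the mutual reachability distance $d'(x,y)=\max(d(x,y),\kappa(x),\kappa(y))$ on the clients. If $y$ is the client nearest to a facility $c$, then $d'(x,y)\le2d(x,c)$ for all clients $x$. If $c$ is the facility nearest to a client $y$, then $d(x,c)\le2d'(x,y)$. So this version reduces to ours at a factor of 4.

Let $\mathrm{Top}_\ell(a)$ be the sum of the $\ell$ largest entries of a nonnegative vector $a$. Then

$$\mathrm{Top}_\ell(a)=\int_0^\infty\min\big(\ell,\ \#\{j:a_j>\tau\}\big)\,d\tau. \tag{1}$$

For vectors of equal length, write $a\preceq b$ if $\mathrm{Top}_\ell(a)\le\mathrm{Top}_\ell(b)$ for all $\ell$. We need two standard properties of this order [16].

**Fact 3.3.** If $a\preceq b$, then $f(a)\le f(b)$ for every monotone symmetric norm $f$. If also $a'\preceq b'$, then the concatenations satisfy $(a,a')\preceq(b,b')$.

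## 4 Reducing Center-based Clustering to Ultrametrics

A solution in a dominating ultrametric can only become cheaper when it is evaluated in $d$. Our main theorem gives the other direction.

**Theorem 4.1.** There is an absolute constant $K$ with the following property. Given a relaxed metric $(X,d)$, one can compute in deterministic polynomial time a family $\mathcal U$ of $O(n^5)$ relaxed ultrametrics dominating $d$. For every nonempty $S\subseteq X$ and every $m\in[n]$, there are $u\in\mathcal U$ and $S'\subseteq X$ with

$$|S'|\le|S|\qquad\text{and}\qquad v_m(u,S')\preceq K\,v_m(d,S).$$

By Fact 3.3, an $\alpha$-approximation on relaxed ultrametrics thus gives a $K\alpha$-approximation on all inputs, for the same $k$, $m$ and $f$. Our trees satisfy $u(x,x)=d(x,x)$, so they are ordinary ultrametrics when $d$ is a metric.

The family can be replaced by one tree if we allow extra centers or a larger factor.

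**Theorem 4.2.** In each of the following cases, one can compute in deterministic polynomial time a single relaxed ultrametric $u\ge d$ such that, for every set $S$ of $k\ge1$ centers and every $m\in[n]$, some $S'$ satisfies $v_m(u,S')\preceq K\,v_m(d,S)$.

- **(a)** For a given $\varepsilon\in(0,1]$: $K=O(\varepsilon^{-3})$ and $|S'|\le\lceil(1+\varepsilon)k\rceil$.
- **(b)** $K=O(\log^2n)$ and $|S'|\le k+1$, with $|S'|\le k$ when $m=n$.

Some concession of this kind is necessary, even for $k$-median without outliers.

**Proposition 4.3.** For infinitely many $n$ there is an $n$-point metric on which every dominating relaxed ultrametric increases the optimal $k$-median cost, for some $k$, by a factor $\Omega(\log n/\log\log n)$.

Theorem 4.2 of [1] states that, for any relaxed ultrametric given as a tree and any $z\in\mathbb N_{>0}\cup\{\infty\}$, a hierarchy of optimal $\ell_z$-clusterings for all $k$ can be computed in the time needed to sort $n$ numbers. Combined with our Theorem 4.2 and $d\le u$, this gives a guarantee for the unmodified SHiP algorithm.

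**Corollary 4.4.** Run the algorithm of [1] on the tree of Theorem 4.2(a). For every $z$ and $k$, its partition into $\min(n,\lceil(1+\varepsilon)k\rceil)$ clusters has $\ell_z$-cost in $d$ at most $O(\varepsilon^{-3})$ times the optimum for $k$ centers. On the tree of Theorem 4.2(b), its partition into $k$ clusters is an $O(\log^2n)$-approximation.

**Proof Overview.** We build the tree bottom-up, one distance scale at a time. The analysis follows an arbitrary solution $S$ and moves its centers so that, at each scale, the clusters containing centers hold as many points as $S$ serves at that scale. At one scale, the greedy procedure of [8] makes this possible. The difficulty is that moving a center abandons the points it served at finer scales. If $t$ inliers remain to be covered, we can afford to abandon only $O(t)$ points.

We therefore first attach small clusters to large neighbors. An isolated center then either stays where it is, or gains at least as many points by moving as it abandons. Centers that lie close together need one more device, a weight threshold. If moving all the light ones is too expensive, there are so many of them that we can close some and lower the threshold. The closed centers pay for every center opened until the threshold drops again. Since the thresholds only decrease, there are polynomially many threshold sequences to try. Appendix A has the proofs.

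## 5 Choosing the Outliers

**Theorem 5.1.** There is a randomized polynomial-time algorithm that, given $(X,d)$, $k$, $m$ and a value oracle for a monotone symmetric norm $f$, returns at most $k$ centers $S$. With probability at least $1-1/n$, the cost $f(v_m(d,S))$ is within an absolute constant factor of the optimum.

The algorithm first produces a list of candidates without looking at $f$. It uses the oracle only to pick the best one.

By Theorem 4.1, we may assume that the input is an ultrametric. Sorting no longer solves the problem. We must decide which subtrees to discard, and each retained subtree uses up part of $\Theta(\log n)$ budgets, one per distance scale. The following lemma makes this choice in polynomial time.

**Lemma 5.2.** We are given $N$ lists of items. Each item has a load in $\mathbb Q_{\ge0}^{D}$ and a label in $\{0,\dots,n\}^2$. Suppose that some selection of one item per list has a prescribed label sum in $\{0,\dots,n\}^2$ and total load at most 1 in every coordinate. Then one can find, with probability at least $1/2$, a selection with this label sum and total load at most 6 in every coordinate. The running time is $2^{O(D)}$ times a polynomial in $n$ and the input size.

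**Proof Overview.** A dynamic program can afford only a constant number of bits per coordinate on average. Ours scans the lists in random order. In each coordinate it records the large entries exactly and feeds the small ones into a queue that drains at a fixed rate. When a queue overflows, that coordinate is tracked more precisely from then on. A quadratic potential shows that there are only $O(D)$ overflows in expectation. Appendix B has the proofs.

## 6 Conclusions and Limitations

Up to a constant factor, clustering with outliers under a symmetric norm is no harder in a general metric than in an ultrametric. The trees that achieve this are fitted to point counts as well as distances.

Our results are theoretical, and we have run no experiments. The constant $K$ and the exponent in the running time of Theorem 5.1 are both very large. For one tree and exactly $k$ centers without outliers, a gap remains between $\log n/\log\log n$ and $\log^2n$. Our arguments also treat centers as interchangeable, so they do not cover capacities or matroid constraints.

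## A Proofs for Section 4

All our trees come from one construction, given in A.1. In A.2 we show that it suffices to find a cheap *plan* for moving the centers at each level. Sections A.3 and A.4 supply the plans, and A.5 proves the lower bound.

**Notation.** We write $w(Y)$ for the number of points in $Y$ and call it the weight of $Y$. When we weigh a collection of point sets or compare it by inclusion, we identify it with its union. The symbol $|A|$ counts the members of a collection $A$.

### A.1 Building the Ultrametrics

Fix integers $R\ge s\ge1$ and a number $r_0>0$. Put $\Lambda=130R$ and $r_i=\Lambda^ir_0$. A point $x$ is *born* at the first level $i\ge0$ with $d(x,x)\le r_i$. At level $i$ we partition the points born so far into *clusters* of diameter at most $r_{i+1}$, in three steps.

**Atoms.** The *atoms* of level $i$ are the clusters of level $i-1$, if $i>0$, and the singletons born at level $i$. Each has diameter at most $r_i$. Two atoms are adjacent if they contain points at distance at most $2r_i$. Let $N^j[a]$ be the set of atoms within $j$ hops of $a$, and put $N[a]=N^1[a]$. Points in atoms that are $j$ hops apart have distance at most $(3j+1)r_i$. Rank the atoms by weight, breaking ties in a fixed way, and let $\mathrm{top}(a)$ be the highest-ranked atom in $N[a]$.

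**Blocks.** A *parent rule* selects $p(a)\in\{a,\mathrm{top}(a)\}$ for every atom. This gives a hill-climbing forest, as in [17], whose *roots* are the fixed points of $p$. The atoms that reach a given root in at most $s$ steps form one *block*. Every other atom is a block by itself. Define

$$B_a=\text{the union of the blocks that meet }N^R[a].$$

At the last level we may declare one atom $a$ *special*. In that case we merge $B_a$ into a single block and then recompute all the sets $B_{a'}$.

**Clusters.** Repeat the following until no point remains, as in [8]. Choose the set $B_a$ with the most remaining points, and call these points the *core*. The next cluster consists of the remaining points of all sets $B_{a'}$ that meet the core. Remove this cluster. Every cluster formed in this way is a union of blocks.

An ordinary block spans at most $2s$ hops, and the special block spans at most $2R+4s$. So each $B_a$ spans at most $6R+8s\le14R$ hops, and

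$$\operatorname{diam}B_a\le43R\,r_i\le r_{i+1}/3. \tag{2}$$

Hence every cluster has diameter at most $r_{i+1}$.

Suppose that we have built levels $0,\dots,L$. Set $u(x,x)=d(x,x)$. For $x\neq y$, set $u(x,y)=r_{i+1}$, where $i$ is the first level at which $x$ and $y$ share a cluster. If they never do, set $u(x,y)=\max(r_{L+1},\operatorname{diam}X)$. The clusters are nested, so $u$ is a relaxed ultrametric. By the diameter bound, it dominates $d$.

### A.2 Moving the Centers

Fix a level. Given a set $P$ of *pinned* atoms and a set $F$ of *free* atoms, their *demand* $D$ is the union of the blocks of the pinned atoms and the sets $B_a$ for $a\in F$. Note that $D$ is a union of blocks.

**Lemma A.1.** There is a set $O$ of clusters with $w(O)\ge w(D)$ that consists of the clusters containing pinned atoms and at most $|F|$ others. Moreover, each $B_a$ with $a\in F$ meets a cluster of $O$.

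*Proof.* Go through the clusters $Q_1,Q_2,\dots$ in the order they were created, and let $G_j$ be the core of $Q_j$. Initially all free atoms are unused. Just before step $j$, let $D_j$ be the demand of the pinned and the unused free atoms, with $Q_1\cup\dots\cup Q_{j-1}$ removed. Apply the first case that fits.

1. If $Q_j$ contains a pinned atom, add it to $O$. Then $D_j\setminus D_{j+1}\subseteq Q_j$.
2. If $G_j$ meets $B_a$ for an unused $a\in F$, add $Q_j$ to $O$ and use $a$. The remaining part of $B_a$ lies in $Q_j$, so again $D_j\setminus D_{j+1}\subseteq Q_j$.
3. If $Q_j$ meets $B_a$ for an unused $a\in F$, add $Q_j$ to $O$ and use $a$. Here $D_j$ misses $G_j$. By the greedy choice, the remaining part of $B_a$ weighs at most $w(G_j)$. So $w(D_j\setminus D_{j+1})\le w(Q_j\setminus G_j)+w(G_j)=w(Q_j)$.
4. Otherwise skip $Q_j$. Then $D_{j+1}=D_j$.

Summing over $j$ gives $w(D)\le w(O)$. A free atom $a$ is still unused when we reach the first cluster that meets $B_a$, so this cluster joins $O$. ∎

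Now fix $S$ and $m$. Write $v=v_m(d,S)$, let $\rho$ be its largest entry, and let $n_i$ be the number of its entries above $r_i$. If $\rho=0$, the inliers are themselves centers and $S'=S$ works in any of our trees. Assume from now on that $\rho>0$.

We transform $S$ in rounds $i=0,1,\dots$, allowing several centers on one point. Round $i$ produces a set $O_i$ of level-$i$ clusters, each holding one *designated* center. Put $O_{-1}=\emptyset$. The set $A$ of *active* atoms in round $i$ consists of $O_{i-1}$ and the singletons of $S$ born at level $i$, whose centers now become designated. The *deficit* of the round is $t_i=m-w(O_{i-1})$.

**Definition A.2.** A *plan* for a round consists of a set $P$ of pinned atoms, a set $F$ of free atoms and a set $E\subseteq A\setminus P$ of *vacated* atoms. Its demand $D$ must satisfy

$$A\subseteq D,\qquad\text{and}\qquad N[A]\subseteq D\ \text{ or }\ w(D)\ge m.$$

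The *loss* of the plan is $w(E)$.

To execute a plan, delete the designated center of every vacated atom, and open a center in every pinned atom that is not active. Let $O_i$ be the set from Lemma A.1. Open a center in each of its at most $|F|$ clusters that contain no pinned atom. Then designate one center in every cluster of $O_i$. We stop if $w(O_i)\ge m$, so every round that takes place has $t_i>0$. Let $S'$ be the final set of centers.

Since $O_{i-1}\subseteq A$, any set $D\supseteq A$ satisfies

$$w(D)\le m\ \Longrightarrow\ w(D\setminus A)\le t_i. \tag{3}$$

**Lemma A.3.** The process stops no later than the first round with $r_i\ge\rho$. If $r_0\le\rho/n$ and the loss of each round $i$ is at most $\gamma t_i$, then $v_m(u,S')\preceq5(\gamma+1)\Lambda^2\,v$.

*Proof.* We claim that in round $i$, every point of $S$ born so far is within distance $r_i$ of an active atom. This is clear for points born at level $i$. By Lemma A.1 and (2), every point of $D\supseteq A$ is within $r_{i+1}/3$ of a cluster of $O_i$. As $r_i+r_{i+1}/3\le r_{i+1}$, the claim follows by induction.

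Suppose $d(x,c)\le r_i$ with $c\in S$. Then $x$ and $c$ are both born by level $i$, and the claim puts the atom of $x$ in $N[A]$. So $w(N[A])\ge m-n_i$. By Definition A.2 and Lemma A.1,

$$w(O_i)\ge m-n_i,\qquad\text{and hence}\qquad t_{i+1}\le n_i.$$

If $r_i\ge\rho$, then $n_i=0$ and the process stops.

Right after round $j$, every cluster of $O_j$ contains a center. A deletion in a later round affects at most one of these clusters, and that cluster lies inside the vacated atom. Thus the clusters of $O_j$ that still contain a center at the end weigh at least

$$m-n_j-\gamma\sum_{i>j}t_i\ \ge\ m-(\gamma+1)\sum_{i\ge j}n_i.$$

Their points are within $u$-distance $r_{j+1}$ of $S'$. So $y=v_m(u,S')$ has at most $(\gamma+1)\sum_{i\ge j}n_i$ entries above $r_{j+1}$. This also holds when $j$ exceeds the last round, since there are then no such entries. By (1),

$$
\begin{aligned}
\mathrm{Top}_\ell(y)&\le\ell r_1+(\gamma+1)\sum_{j\ge0}r_{j+2}\sum_{i\ge j}\min(\ell,n_i)\\
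&\le\Lambda\rho+2(\gamma+1)\Lambda^2\sum_{i\ge0}r_i\min(\ell,n_i).
\end{aligned}
$$

Each of the $\ell$ largest entries $v_q$ contributes $\sum_{i:r_i<v_q}r_i\le2v_q$ to the last sum. That sum is therefore at most $2\,\mathrm{Top}_\ell(v)$. Since $\rho\le\mathrm{Top}_\ell(v)$, the lemma follows. ∎

### A.3 Proving Theorem 4.1

**The family.** Take $s=2$ and $R=7$. Level $i$ has a *threshold* $\theta_i$. An atom of this level is *heavy* if $w(a)>\theta_i$ and *light* otherwise. The parent rule is $p(a)=a$ for heavy atoms and $p(a)=\mathrm{top}(a)$ for light ones. The family $\mathcal U$ contains one tree for each choice of

- $r_0=\rho/n$, where $\rho$ is a positive value of $d$;
- a last level $L\le\lceil\log_\Lambda n\rceil$ and powers of two $2^{\lceil\log_2n\rceil}\ge\theta_0\ge\dots\ge\theta_L\ge1/2$;
- at most one special atom at level $L$.

There are at most $2^{\log_2n+\log_\Lambda n+O(1)}=O(n^2)$ monotone threshold sequences, so $|\mathcal U|=O(n^5)$.

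Given $S$ and $m$, we take $\rho$ as in A.2 and choose the other parameters as the rounds proceed. This is legitimate because the atoms of level $i$ depend only on lower levels. The last round will be $L$. Consider round $i$ and write $t=t_i$.

**Step 1: Choosing the threshold.** Call an active atom $a$ *$\theta$-crowded* if $w(a)\le\theta$ and another active atom of weight at most $\theta$ lies within 6 hops of it. Let $c(\theta)$ be the number of such atoms. With $\theta_{-1}=2^{\lceil\log_2n\rceil}$, let $\theta=\theta_i$ be the largest power of two that satisfies

$$\theta\le\theta_{i-1}\qquad\text{and}\qquad\theta\,c(\theta)\le4t.$$

The value $1/2$ always qualifies.

**Step 2: Saving centers.** If $\theta=\theta_{i-1}$, skip this step. Otherwise $2\theta$ failed the test, so $c(2\theta)>2t/\theta$. Join two $2\theta$-crowded atoms if they are within 6 hops. This graph has no isolated vertex, so it has a dominating set containing at most half of its vertices. (Take the smaller color class of a spanning forest.)

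Choose $\lfloor t/\theta\rfloor$ vertices outside the dominating set and *close* them: they are vacated, and they are neither pinned nor free. For each closed atom, make one of its neighbors in the dominating set free and vacated. This saves $\lfloor t/\theta\rfloor$ centers, at a loss of at most $2(t/\theta)(2\theta)=4t$.

**Step 3: Freeing crowded atoms.** Make every $\theta$-crowded atom that is not closed free and vacated. The loss is at most $\theta c(\theta)\le4t$. Pin all remaining active atoms. Since $R=7$, we now have $A\subseteq D$, and $N[a]\subseteq D$ for every active atom $a$ that is not pinned.

**Step 4: Repairing the demand.** While $w(D)<m$ and some pinned active atom $a$ has a neighbor $x\not\subseteq D$, consider the following repair.

- *Suppose $a$ is heavy.* Then $h=p(x)$ is heavy, so it is the root of the block of $x$. This block is disjoint from $D$, and so $h$ is not active. The repair pins $h$, which opens one center.
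- *Suppose $a$ is light.* The repair makes $a$ free and vacated instead of pinned.

In the light case we claim that some inactive atom within 3 hops of $a$ weighs at least $w(a)$. We call it the *witness* of $a$. Both $p(x)$ and $p(p(x))$ lie within 3 hops of $a$ and weigh at least $w(a)$. Suppose both were active. Since $a$ is not $\theta$-crowded, each of them would be heavy or equal to $a$. If one is heavy, it is a root, and if both equal $a$, then $a$ is a root. In either case $x$ would lie in the block of an active root, and hence in $D$. This is a contradiction.

Either repair enlarges $D$ by a nonempty subset of $B_a$. If the repair would keep $w(D)<m$, perform it. Otherwise, leave $a$ pinned, declare it special and end the loop. The block of $a$ then contains the old set $B_a$, and no block or set $B_{a'}$ shrinks. So $w(D)\ge m$, and this is the last round.

The loop thus ends with a valid plan. Light atoms vacated in the loop are more than 6 hops apart, so their witnesses are distinct. All witnesses lie in $D\setminus A$ after the last performed repair, when $w(D)<m$. By (3), Step 4 loses at most $t$. The total loss is at most $9t$, and Lemma A.3 gives the cost bound with $K=50\Lambda^2$.

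**Counting the centers.** Every free atom is vacated, so free atoms cause no net increase. It remains to compare the centers opened in Step 4 with those saved in Step 2.

Consider a maximal run of rounds $i_0,\dots,i_1$ with the same threshold $\theta$. If $\theta=\theta_{-1}\ge n$, no atom is heavy and nothing is opened. Otherwise round $i_0$ saved $\lfloor t_{i_0}/\theta\rfloor$ centers.

Let $W_i$ be the total weight of the atoms opened in Step 4 of round $i$. They lie in $D\setminus A$, so for $i<i_1$ we have $W_i\le w(O_i)-w(O_{i-1})=t_i-t_{i+1}$. By (3), applied after the last performed repair, $W_{i_1}\le t_{i_1}$. Hence $\sum_iW_i\le t_{i_0}$. Each opened atom weighs more than $\theta$, so at most $\lfloor t_{i_0}/\theta\rfloor$ are opened during the run. Therefore $|S'|\le|S|$. ∎

### A.4 Proving Theorem 4.2

In both cases, let $r_0$ be the smallest positive value of $d$ divided by $n$, and build levels until $r_L\ge\operatorname{diam}X$. There are no thresholds and no special atom, so the tree does not depend on $S$ or $m$.

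Both plans end with the following loop. While $w(D)<m$ and some pinned atom $a$ has a neighbor $x\not\subseteq D$, make $a$ free instead of pinned. Vacate $a$ as well, unless this step raises $w(D)$ to at least $m$. The exception can occur only once in the whole process, and it costs one extra center.

**(a)** If $\varepsilon<1/n$, we may replace it by $1/n$, which leaves $\lceil(1+\varepsilon)k\rceil$ unchanged. Take $s=\lceil1/\varepsilon\rceil+1$, $R=4s+5$ and $p=\mathrm{top}$.

Call an active atom $a$ *crowded* if $N^{2s+2}[a]$ contains at least $s$ active atoms. Let $F_0$ be a maximal set of crowded atoms for which these neighborhoods are pairwise disjoint. Make the atoms of $F_0$ free without vacating them, and pin the active atoms that are more than $4s+4$ hops from $F_0$. No pinned atom is crowded, and every unpinned active atom $a$ has $N[a]\subseteq D$. Now run the loop.

Suppose the loop treats $a$ and $x$. The atoms $p(x),\dots,p^s(x)$ lie within $s+1$ hops of $a$ and weigh at least $w(a)$. If all were active, two would coincide, since $a$ is not crowded. Then $p^s(x)$ would be an active root, and $x$ would lie in $D$. So one of them is inactive, and we call it the witness of $a$. It lies in $B_a$.

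Atoms with a common witness are within $2s+2$ hops of one another, so there are fewer than $s$ of them. By (3), applied after the last vacating step, the loss is at most $st_i$. Lemma A.3 gives $K=O(s^3)$.

Apart from the exceptional center, a round adds at most $|F_0|$ centers. At least $s|F_0|$ active atoms were never pinned, so

$$|O_i|\le|P|+|F|\le|A|-(s-1)|F_0|.$$

At most $k$ atoms become active through births, and the final set $O_i$ is nonempty. So the sizes $|F_0|$ sum to at most $(k-1)/(s-1)$ over all rounds. Hence

$$|S'|\le k+\Big\lfloor\frac{k-1}{s-1}\Big\rfloor+1=k+\Big\lceil\frac{k}{s-1}\Big\rceil\le\lceil(1+\varepsilon)k\rceil.$$

**(b)** Take $s=R=\lceil\log_2n\rceil$. Set $p(a)=\mathrm{top}(a)$ if $w(\mathrm{top}(a))\ge2w(a)$, and $p(a)=a$ otherwise. Weights double along the forest, so every atom reaches a root within $s$ steps. Pin all active atoms and run the loop.

Suppose the loop treats $a$ and $x$. If $x$ is a root, then $w(x)>w(a)/2$. Otherwise $w(p(x))\ge w(a)$. In both cases the block of $x$ weighs at least $w(a)/2$, and it is newly added to $D$. By (3), the loss is at most $2t_i$. Lemma A.3 gives $K=O(\log^2n)$, and $|S'|\le k+1$.

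If $m=n$, then $w(D)\le m$ always holds. So (3) also covers the exceptional step, and we may vacate that atom too. This gives $|S'|\le k$. ∎

### A.5 Proving Proposition 4.3

Let $M\ge4$. For $j=1,\dots,M$, place $M^j$ points at site $j$. Points at different sites $i$ and $j$ have distance $|i-j|$, and distinct points at the same site have a sufficiently small distance $\delta>0$. Then $M=\Theta(\log n/\log\log n)$.

For $1\le j<M$, placing one center at each site above $j$ uses $k=M-j$ centers. Its cost is at most $\sum_{q\ge0}(q+1)M^{j-q}+n\delta\le2M^j$. Suppose that $u\ge d$ increases each of these optima by a factor less than $(M-2)/4$. Then for every $j$, some $M-j$ centers have $u$-cost below $(M-2)M^j/2$.

This cost is less than $M^{j+1}/2$. So every site above $j$ contains exactly one of these centers, and more than half of its points have $u$-distance below 1 to that center. Also, more than half of the points at site $j$ have $u$-distance below $M-2$ to some center.

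The relation $u(x,y)<M-2$ is symmetric and transitive. By the case $j=1$, each of the sites $2,\dots,M$ has a strict majority of its points in one class. For $2\le j<M$, the class of site $j$ equals that of a higher site. So sites $2$ and $M$ share a class. But their points have $u\ge d=M-2$, a contradiction. ∎

## B Proofs for Section 5

### B.1 Proving Lemma 5.2

Giving extra attention to endangered constraints follows the spirit of Beck [18]. The use of a potential function along a random order is familiar from online packing [19].

**The algorithm.** Round every positive entry of every load up to a power of two. The promised selection, which we call the *reference*, now has total load at most 2 in each coordinate. Scan the lists in a uniformly random order.

For a partial selection and each coordinate, maintain a *tier* $q$, a *recorded load* $b$ and a *queue* $Z$. Initially $(q,b,Z)=(1,0,0)$. When an item with entry $e$ in this coordinate is added, update them as follows.

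1. If $e\ge16^{-q}$, add $e$ to $b$ and put $e'=0$. Otherwise put $e'=e$.
2. Replace $Z$ by $(Z+e'-2/N)^+$.
3. If $Z\ge2^{-q}$, increase $q$ by one and reset $Z$ to 0.

Discard a partial selection if $b>2$ in some coordinate, or if its label sum leaves $\{0,\dots,n\}^2$. Every unit of load is recorded, drained, removed by a reset or left in the queue. So a surviving complete selection has load at most

$$2+N\cdot\frac2N+\sum_{q\ge1}\big(2^{-q}+16^{-q}\big)<6$$

in every coordinate.

The *state* of a partial selection consists of its label sum and the pairs $(q_j,b_j)$ for $j\in[D]$. Its *potential* is

$$\Phi=\sum_{j=1}^D\big(q_j+(2^{q_j}Z_j)^2\big).$$

At each step, extend every stored selection by every item of the next list. For each resulting state, store only one selection of minimum potential, breaking ties by a fixed rule. Drop all states with $\sum_jq_j>18D$.

The value $b_j$ is a multiple of $16^{-q_j}$ in $[0,2]$, and there are at most $2^{18D}$ tier vectors. So there are at most $(n+1)^2\,2^{18D}\,3^D\,16^{18D}$ states, which gives the running time.

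**Correctness.** Tiers never decrease, so dropping the states with $\sum_jq_j>18D$ does not affect the other states. We may therefore analyze the program without this rule.

Let $\sigma_0$ be the empty selection. To obtain $\sigma_{\tau+1}$, extend $\sigma_\tau$ by the reference item of the next list, and take the stored selection with the resulting state. By induction, $\sigma_\tau$ has the same label sum as the first $\tau$ reference items, and its recorded loads are at most their total loads. So it is never discarded. It also depends only on the first $\tau$ lists in the order. By Markov's inequality, it suffices to show that $\mathbb E\,\Phi(\sigma_N)\le9D$.

Passing to the stored selection does not increase $\Phi$, so we need only bound the effect of an extension. Condition on the first $\tau$ lists, put $r=N-\tau$, and fix a coordinate. For each $q\ge1$, let $\mu_{q,r}$ be the mean of $e\cdot\mathbf 1[e<16^{-q}]$ over the $r$ remaining reference items.

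If the coordinate currently has tier $q$ and queue $Z$, its next potential term is

$$q+g\big(2^q(Z+e'-2/N)\big),\qquad\text{where }g(y)=\min(1,y^+)^2.$$

The function $g$ is nondecreasing and 2-Lipschitz, and $g(y)\le y^2$. Hence this term is at most

$$q+4^q(Z+e'-\mu_{q,r})^2+2^{q+1}(\mu_{q,r}-2/N)^+.$$

The conditional mean of $e'$ is $\mu_{q,r}$, and its conditional variance is at most $16^{-q}\mu_{q,r}$. So the conditional expected increase of the term is at most

$$\mathbb E[e\mid\text{first }\tau\text{ lists}]+\sum_{q'\ge1}2^{q'+1}(\mu_{q',r}-2/N)^+.$$

Over all steps, the first part contributes at most 2 in expectation.

For fixed $q'$, the variable $\mu_{q',r}$ is the mean of a sample of size $r$ drawn without replacement. The population has mean at most $2/N$ and second moment at most $16^{-q'}\cdot2/N$. Thus $\mathbb E(\mu_{q',r}-2/N)^+\le4^{-q'}\sqrt{2/(Nr)}$. The second part contributes at most

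$$\sum_{q'\ge1}2^{1-q'}\sum_{r=1}^N\sqrt{\frac2{Nr}}\le4\sqrt2<6.$$

Each coordinate starts with potential 1, so $\mathbb E\,\Phi(\sigma_N)\le9D$. ∎

### B.2 Combining Partial Solutions

Fix a relaxed ultrametric $u$ and a target solution $S$ with $m$ inliers. We try every value of $u$ as the largest entry $\rho$ of $v_m(u,S)$. If $\rho=0$, then $|S|\ge m$, and any $m$ points with $u(x,x)=0$ form a solution of cost zero. So assume $\rho>0$.

Put $J=\lceil\log_2n\rceil$. Round every value of $u$ up to the nearest number $\rho2^{-j}$ with integer $j\le J$. The result $\hat u$ is a relaxed ultrametric with $u\le\hat u\le2u+\rho/n$. Hence $v_m(\hat u,S)\preceq3v_m(u,S)$, and the largest entry is still $\rho$.

A *piece* on $Y\subseteq X$ consists of centers $T\subseteq Y$, inliers $I\subseteq Y$ and values $y_x\in\{\rho2^{-j}:0\le j\le J\}$ with $y_x\ge\hat u(x,T)$ for $x\in I$. The empty piece is allowed. A piece $(T',I',y')$ *$C$-covers* $(T,I,y)$ if

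$$|T'|\le|T|,\qquad|I'|=|I|,\qquad y'\preceq Cy.$$

Pieces on disjoint sets can be united. By Fact 3.3, covering is preserved under such unions.

The *shape* of a piece lists, for $j=0,\dots,J$, the number of its values that are at least $\rho2^{-j}$. Each positive count is rounded up to a power of two. Shapes are monotone sequences, so there are only $2^{2J+O(1)}=O(n^2)$ of them.

**Lemma B.1.** Given polynomial-size lists of pieces on disjoint sets, one can compute in polynomial time a list of $O(n^4)$ pieces with the following property. With probability at least $1-n^{-3}$, every union of one piece from each input list is 12-covered by a piece in the output list.

*Proof.* Try every number of centers, every number of inliers and every shape. Label each input piece by $(|T|,|I|)$. Its load in coordinate $j$ is the number of its values that are at least $\rho2^{-j}$, divided by the $j$-th entry of the shape. If that entry is zero, remove the pieces with a positive count and omit the coordinate.

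Run Lemma 5.2 independently $O(\log n)$ times and keep one successful output, if there is one. The dimension is at most $J+1$, so this takes polynomial time. Compare an output with any union that has the same labels and the shape being tried. Each count of the output is at most $6\cdot2$ times the corresponding count of the union. By (1), the output 12-covers the union. A union bound over the $O(n^4)$ choices finishes the proof. ∎

For subproblems without outliers we use the following result.

**Theorem B.2** (Chakrabarty and Swamy [13, Section 9]). There is a constant $C_0$ and a polynomial-time algorithm with the following guarantee. It takes a finite metric, an integer $k$ and a list of nonnegative nonincreasing weight vectors. It finds at most $k$ centers that minimize, within a factor $C_0$, the largest inner product between a weight vector and the decreasingly sorted vector of all point-to-center distances.

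**Lemma B.3.** Let $Y\ne\emptyset$ have $\hat u$-diameter at most $\rho$. One can compute in polynomial time a list of pieces on $Y$ such that every piece on $Y$ with $I=Y$ is $(2C_0+1)$-covered by one of them.

*Proof.* Let $u_0$ be the metric obtained from $\hat u$ on $Y$ by setting the diagonal to zero. Consider a piece $(T,Y,y)$. Through (1), its shape determines numbers $\beta_\ell$ with $\mathrm{Top}_\ell(y)\le\beta_\ell\le2\,\mathrm{Top}_\ell(y)$.

Try every value of $|T|$ and every nonzero shape, and apply Theorem B.2 to $(Y,u_0)$ with the objective $\max_\ell\mathrm{Top}_\ell/\beta_\ell$. For the right choice we obtain centers $T'$ with $u_0(\cdot,T')\preceq2C_0\,y$. Finally, $\hat u(x,T')\le u_0(x,T')+\hat u(x,x)$ and $\hat u(x,x)\le y_x$. ∎

### B.3 Proving Theorem 5.1

Keep $u$, $S$, $\rho$ and $\hat u$ as in B.2. The relation $\hat u(x,y)\le\rho$ partitions the points with $\hat u(x,x)\le\rho$ into *outer classes*. Likewise, $\hat u(x,y)<\rho$ partitions the points with $\hat u(x,x)<\rho$ into *inner classes*. Each inner class lies in an outer class.

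All points at distance less than $\rho$ from $S$ are inliers. They are exactly the points of the inner classes that contain a center, and each is served within its inner class. Every other inlier is at distance exactly $\rho$ from $S$ and lies in an outer class that contains a center. We build lists of pieces in the same order.

1. For each inner class, take the list from Lemma B.3 and add the empty piece.
2. For each outer class, combine the lists of its inner classes by Lemma B.1. If it has no inner class, take just the empty piece.
3. For each resulting piece and each feasible $q\ge0$, add any $q$ further points of the outer class as inliers with value $\rho$. If $q>0$ and the piece has no center, also add one center from the outer class.
4. Combine the lists of all outer classes by Lemma B.1.

Suppose the calls to Lemma B.1 succeed. After Step 2, the part of the target at distance less than $\rho$ in each outer class is $12(2C_0+1)$-covered. After Step 3, the whole part of the target in that class is covered with the same factor. The center added in Step 3 is allowed, because the target has a center in every outer class in which it has an inlier. Step 4 then produces centers $T$ with $|T|\le|S|$ and

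$$v_m(u,T)\preceq144(2C_0+1)\,v_m(\hat u,S)\preceq432(2C_0+1)\,v_m(u,S).$$

There are at most $n+1$ calls to Lemma B.1, so this holds with probability at least $1-1/n$.

The full algorithm runs this procedure for every $u\in\mathcal U$ and every value $\rho$. Among all candidates $T$ with $1\le|T|\le k$, together with an arbitrary singleton, it returns one that minimizes $f(v_m(d,T))$.

Let $S^*$ be an optimal solution in $d$. Let $u\in\mathcal U$ and $S$ be the tree and centers that Theorem 4.1 provides for $S^*$. With probability at least $1-1/n$, some candidate $T$ has $|T|\le k$ and

$$v_m(d,T)\ \preceq\ v_m(u,T)\ \preceq\ 432(2C_0+1)K\cdot v_m(d,S^*).$$

The theorem now follows from Fact 3.3. ∎
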